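# An Elementary Proof of Strong Fenchel Duality in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong duality theorem of Boţ, Dumitru and Wanka for their Fenchel-type vector dual. The hypotheses are the original ones: finite-dimensional spaces, proper convex functions, a properly efficient primal solution, and a constraint qualification which asks for relative interior points only of the non-polyhedral functions. The proof rests on one induction, in which each multiplier is zero or a supremum of quotients. It uses no separation theorem and no sum or chain rule for conjugates or subdifferentials. Under the same convexity and qualification assumptions, with the identity as linear operator, it also shows that three Fenchel-type duals have the same maximal values.

**Key Words.** Fenchel duality, vector optimization, polyhedral functions, convex Farkas lemma

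**AMS subject classification.** 49N15, 90C25, 90C29, 90C46

## 1 Introduction

Duality for convex multiobjective problems is usually obtained by scalarization. Positive weights reduce the vector problem to a scalar one, and a solution of the scalar dual is then turned into an efficient solution of a vector dual. The difficult step is to produce the scalar dual solution.

Early Fenchel-type vector duals are due to Breckner and Kolumbán [6], and a Lagrange-type dual is due to Jahn [8]. Boţ, Dumitru and Wanka [5] proposed a dual for the minimization of $f+g\circ A$ in which the conjugate of each component of $f$ and $g$ appears separately. Their main result ([5, Theorem 7]) is strong duality at properly efficient solutions of convex problems, under a mixed polyhedral and relative interior condition. For $A$ the identity they also compare the maximal values of their dual with those of two others ([5, Theorems 15 and 16]).

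The proof in [5] invokes the formulas for the conjugate of a sum and of a composition, together with the rule for relative interiors of preimages ([9, Theorems 20.1, 16.3, 31.1 and 6.7]). One can shorten it by quoting the subdifferential sum and chain rules ([9, Theorems 23.8 and 23.9]) or a Lagrange multiplier theorem ([9, Theorem 28.2], [3, Section 5.1]). The difficulty then lies in the quoted result, whose usual proof needs separation, the calculus of relative interiors and the theory of polyhedra. For instance, Cuong, Mordukhovich, Nam and Sandine [7] reach the polyhedral sum rule through a polyhedral separation theorem, a normal cone intersection rule and a coderivative rule. Another route to multipliers uses penalization and a passage to the limit [4].

Here all of this is replaced by Lemma 1, which is proved from the definition of convexity and the existence of suprema in $\mathbb R$. Its statement is classical: it is the convex Farkas lemma for affine constraints (cf. [2], [3], [9]). Its proof joins two known ideas. The first is the induction, used for the linear Farkas lemma by Bartl [1] among others, in which a constraint is either dropped or made active. The second is Helly's one-dimensional extension step from the proof of the Hahn–Banach theorem. A point showing that a constraint cannot be dropped makes Helly's constant positive, and the reflection of that point makes the constant finite. The splitting of variables in Section 3 is standard as well. Our contribution is the resulting proof of the theorems of [5]; no statement below is claimed to be new.

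Section 2 contains the lemma and the primal problem. Scalar duality is proved in Section 3 and the main theorem in Section 4. Section 5 treats the maximal values of the three duals.

## 2 Preliminaries

### 2.1 A lemma from convex analysis

A function $\varphi:\mathbb R^N\to\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$ is *proper* if it never takes the value $-\infty$ and $\operatorname{dom}\varphi=\{y:\varphi(y)<+\infty\}$ is nonempty. It is *polyhedral* if its epigraph $\operatorname{epi}\varphi=\{(y,\rho):\varphi(y)\le\rho\}$ is the solution set of finitely many affine inequalities. The *conjugate* of a proper function is
$$\varphi^*(u)=\sup\{u^Ty-\varphi(y):y\in\operatorname{dom}\varphi\}.$$
Thus $\varphi^*>-\infty$, and the Fenchel–Young inequality $-\varphi^*(u)\le\varphi(y)-u^Ty$ holds for all $u$ and $y$. We write $L^*$ for the adjoint of a linear operator $L$.

We need only one property of a point $z'$ in the relative interior $\operatorname{ri}C$ of a convex set $C$:
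$$\text{for every } z\in C,\quad z'+\varepsilon(z'-z)\in C\quad\text{for all sufficiently small }\varepsilon>0.\tag{1}$$
It holds because these points lie in the affine hull of $C$ and tend to $z'$.

**Lemma 1** *Let $C\subseteq\mathbb R^N$ be a convex set, $F:C\to\mathbb R$ a convex function and $\ell_1,\dots,\ell_r:\mathbb R^N\to\mathbb R$ affine functions. Let $z'\in C$ satisfy (1) and $\ell_j(z')\le0$ for all $j$. If $F\ge0$ on $C\cap\{\ell_1\le0,\dots,\ell_r\le0\}$, then there are $\mu_1,\dots,\mu_r\ge0$ such that*
$$F+\sum_{j=1}^r\mu_j\ell_j\ge0\quad\text{on }C.$$

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Let $r\ge1$ and write $\ell=\ell_r$. If $F\ge0$ on $C\cap\{\ell_1\le0,\dots,\ell_{r-1}\le0\}$, we take $\mu_r=0$ and apply the induction hypothesis. Otherwise this set contains a point $z_0$ with $F(z_0)<0$, and necessarily $\ell(z_0)>0$.

Put $C'=C\cap\{\ell=0\}$ if $\ell(z')=0$, and $C'=C\cap\{\ell\le0\}$ if $\ell(z')<0$. In both cases $C'$ is convex, contains $z'$, and (1) holds for $C'$. The induction hypothesis, applied on $C'$, gives $\mu_1,\dots,\mu_{r-1}\ge0$ such that the convex function
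$$G=F+\sum_{j<r}\mu_j\ell_j$$
is nonnegative on $C'$, and in particular on $C\cap\{\ell=0\}$.

If $a,b\in C$ and $\ell(a)>0>\ell(b)$, then $\ell$ vanishes at the point $\frac{\ell(a)b-\ell(b)a}{\ell(a)-\ell(b)}$ of the segment $[a,b]$. Convexity of $G$ gives $\ell(a)G(b)-\ell(b)G(a)\ge0$, that is,
$$-\frac{G(a)}{\ell(a)}\le-\frac{G(b)}{\ell(b)}.\tag{2}$$
Define
$$\mu_r=\sup\left\{-\frac{G(a)}{\ell(a)}:a\in C,\ \ell(a)>0\right\}.$$
The choice $a=z_0$ shows that $\mu_r>0$, since $G(z_0)\le F(z_0)<0$. For small $\varepsilon>0$ the point $b=z'+\varepsilon(z'-z_0)$ belongs to $C$ and has $\ell(b)<0$, so $\mu_r<+\infty$ by (2).

Now $G+\mu_r\ell\ge0$ on $C$. Where $\ell>0$ this is the definition of $\mu_r$, where $\ell<0$ it follows from (2), and where $\ell=0$ it was shown above. ■

### 2.2 The primal problem

Throughout, $f_i:\mathbb R^n\to\overline{\mathbb R}$ and $g_i:\mathbb R^k\to\overline{\mathbb R}$, $i=1,\dots,m$, are proper convex functions, not necessarily closed, and $A:\mathbb R^n\to\mathbb R^k$ is linear. With $f=(f_1,\dots,f_m)^T$ and $g=(g_1,\dots,g_m)^T$, the primal problem is
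$$(P^A)\qquad v\text{-}\min_{x\in\mathbb R^n}\Phi(x),\qquad\Phi=f+g\circ A.$$
Vectors are compared componentwise, and this order is denoted by $\geqq$.

Let $I$ and $J$ be the sets of indices for which $f_i$, respectively $g_i$, is polyhedral. The constraint qualification of [5] reads
$$(CQ^A)\qquad\exists\,x'\in\bigcap_{i\in I}\operatorname{dom}f_i\cap\bigcap_{i\notin I}\operatorname{ri}(\operatorname{dom}f_i)\quad\text{with}\quad Ax'\in\bigcap_{i\in J}\operatorname{dom}g_i\cap\bigcap_{i\notin J}\operatorname{ri}(\operatorname{dom}g_i).$$

**Definition 1** (cf. [5]) *A point $\bar x\in\mathbb R^n$ is properly efficient for $(P^A)$ if it minimizes $\lambda^T\Phi$ over $\mathbb R^n$ for some $\lambda\in\operatorname{int}(\mathbb R^m_+)$.*

## 3 Duality for the scalar problems

Fix $\lambda\in\operatorname{int}(\mathbb R^m_+)$ and put
$$v(\lambda)=\inf_{x\in\mathbb R^n}\lambda^T\Phi(x).$$
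Under $(CQ^A)$ we have $v(\lambda)\le\lambda^T\Phi(x')<+\infty$. The scalar dual problem is to maximize
$$\theta_\lambda(p,q)=-\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big)$$
over all $p=(p_1,\dots,p_m)\in(\mathbb R^n)^m$ and $q=(q_1,\dots,q_m)\in(\mathbb R^k)^m$ with
$$\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0.\tag{3}$$

**Theorem 2** *(scalar weak duality) If $(p,q)$ satisfies (3), then $\theta_\lambda(p,q)\le v(\lambda)$.*

**Proof.** For every $x$, the Fenchel–Young inequality gives
$$\theta_\lambda(p,q)\le\lambda^T\Phi(x)-\sum_{i=1}^m\lambda_i(p_i+A^*q_i)^Tx=\lambda^T\Phi(x).\qquad■$$

**Theorem 3** *(scalar strong duality) Under $(CQ^A)$, some $(p,q)$ satisfying (3) has $\theta_\lambda(p,q)=v(\lambda)$.*

**Proof.** If $v(\lambda)=-\infty$, then $(p,q)=(0,0)$ will do, by Theorem 2. So let $v(\lambda)$ be finite. To treat all functions alike, put for $i=1,\dots,m$
$$(\varphi_i,L_i)=(f_i,\mathrm{id}),\qquad(\varphi_{m+i},L_{m+i})=(g_i,A),\qquad\lambda_{m+i}=\lambda_i.$$
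The index $s$ runs over $\{1,\dots,2m\}$, and $S$ is the set of those $s$ for which $\varphi_s$ is polyhedral.

We give each $\varphi_s$ its own argument $y_s$, and each polyhedral $\varphi_s$ also a real variable $\rho_s$. For $z=\big(x,(y_s)_s,(\rho_s)_{s\in S}\big)$ define
$$C=\{z:y_s\in\operatorname{dom}\varphi_s\text{ for all }s\notin S\},\qquad F(z)=\sum_{s\notin S}\lambda_s\varphi_s(y_s)+\sum_{s\in S}\lambda_s\rho_s-v(\lambda).$$
Consider the constraints

(a) $(y_s,\rho_s)\in\operatorname{epi}\varphi_s$ for all $s\in S$;

(b) $L_sx-y_s=0$ for all $s$.

They form a finite system of affine inequalities, each scalar equation counting as two. At any $z\in C$ satisfying them, $F(z)\ge\lambda^T\Phi(x)-v(\lambda)\ge0$. By $(CQ^A)$, the point
$$z'=\big(x',(L_sx')_s,(\varphi_s(L_sx'))_{s\in S}\big)$$
lies in $C$ and satisfies the constraints. It also satisfies (1), because $C$ restricts only the $y_s$ with $s\notin S$, and for these $L_sx'\in\operatorname{ri}(\operatorname{dom}\varphi_s)$.

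Apply Lemma 1. Since $\lambda_s>0$, the multiplier terms coming from (b) can be written as $\sum_s\lambda_su_s^T(L_sx-y_s)$ for suitable vectors $u_s$. Now take any $x\in\mathbb R^n$ and any $y_s\in\operatorname{dom}\varphi_s$, and set $\rho_s=\varphi_s(y_s)$ for $s\in S$. Then $z\in C$ and (a) holds, so the multiplier terms coming from (a) are nonpositive and can be dropped. What remains is
$$\sum_s\lambda_s\big(\varphi_s(y_s)-u_s^Ty_s\big)+\Big(\sum_s\lambda_sL_s^*u_s\Big)^Tx\ \ge\ v(\lambda).$$
As $x$ is arbitrary, $\sum_s\lambda_sL_s^*u_s=0$. Taking the infimum over each $y_s$ then gives $-\sum_s\lambda_s\varphi_s^*(u_s)\ge v(\lambda)$. With $p_i=u_i$ and $q_i=u_{m+i}$, these two relations are (3) and $\theta_\lambda(p,q)\ge v(\lambda)$. Theorem 2 supplies the opposite inequality. ■

## 4 The vector dual problem

The dual introduced in [5] is
$$(D^A)\qquad v\text{-}\max_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),$$
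where
$$\mathcal B=\big\{(p,q,\lambda,t):\lambda\in\operatorname{int}(\mathbb R^m_+),\ (p,q)\text{ satisfies (3)},\ t\in\mathbb R^m,\ \lambda^Tt=0\big\}$$
and
$$h_i(p,q,\lambda,t)=-f_i^*(p_i)-g_i^*(q_i)+t_i,\qquad i=1,\dots,m.$$

**Definition 2** *An element $\bar w\in\mathcal B$ is efficient for $(D^A)$ if $w\in\mathcal B$ and $h(w)\geqq h(\bar w)$ imply $h(w)=h(\bar w)$.*

No component of $h$ takes the value $+\infty$. By Theorem 2, every $w=(p,q,\lambda,t)\in\mathcal B$ satisfies
$$\lambda^Th(w)=\theta_\lambda(p,q)\le v(\lambda).\tag{4}$$

**Theorem 4** *(vector weak duality) If $x\in\mathbb R^n$, $w\in\mathcal B$ and $h(w)\geqq\Phi(x)$, then $h(w)=\Phi(x)$.*

**Proof.** Both vectors are real, since $h_i<+\infty$ and $\Phi_i>-\infty$. If $w=(p,q,\lambda,t)$, then (4) gives $\lambda^T(h(w)-\Phi(x))\le0$. All $\lambda_i$ are positive, so $h(w)=\Phi(x)$. ■

**Proposition 5** *Assume $(CQ^A)$. If $d\in\mathbb R^m$ and $\lambda^Td=v(\lambda)$ for some $\lambda\in\operatorname{int}(\mathbb R^m_+)$, then $d\in h(\mathcal B)$.*

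**Proof.** Take $(p,q)$ from Theorem 3. Since $\theta_\lambda(p,q)=\lambda^Td$ is finite and no conjugate equals $-\infty$, all the numbers
$$t_i=d_i+f_i^*(p_i)+g_i^*(q_i)$$
are finite. Moreover, $\lambda^Tt=\lambda^Td-\theta_\lambda(p,q)=0$. Hence $(p,q,\lambda,t)\in\mathcal B$ and $h(p,q,\lambda,t)=d$. ■

This yields the main theorem, [5, Theorem 7].

**Theorem 6** *(vector strong duality) Assume $(CQ^A)$ and let $\bar x$ be properly efficient for $(P^A)$. Then $(D^A)$ has an efficient solution $(\bar p,\bar q,\bar\lambda,\bar t)$ with*
$$h(\bar p,\bar q,\bar\lambda,\bar t)=f(\bar x)+g(A\bar x).$$

**Proof.** For some $\lambda\in\operatorname{int}(\mathbb R^m_+)$ we have $\lambda^T\Phi(\bar x)=v(\lambda)<+\infty$, so $\Phi(\bar x)\in\mathbb R^m$. By Proposition 5, $\Phi(\bar x)=h(\bar w)$ for some $\bar w\in\mathcal B$. By Theorem 4, $\bar w$ is efficient. ■

**Remark 1.** The proofs of Theorems 2 and 4 use only that the functions are proper. The relative interior hypothesis serves a single purpose: it provides the point $b$ which makes $\mu_r$ finite in Lemma 1.

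## 5 A comparison of the maximal values of three duals

In this section $k=n$ and $A$ is the identity. For $\lambda\in\operatorname{int}(\mathbb R^m_+)$ and $y\in\mathbb R^n$ put
$$\psi_\lambda(y)=-(\lambda^Tf)^*(y)-(\lambda^Tg)^*(-y).$$
Under $(CQ^A)$ the functions $\lambda^Tf$ and $\lambda^Tg$ are proper, and the Fenchel–Young inequality gives $\psi_\lambda(y)\le v(\lambda)$.

The two other duals studied in [5] go back to [6] and to an idea from [8], respectively. They maximize $d$ over the triples $(\lambda,y,d)\in\operatorname{int}(\mathbb R^m_+)\times\mathbb R^n\times\mathbb R^m$ with $\lambda^Td=\psi_\lambda(y)$, respectively $\lambda^Td\le\psi_\lambda(y)$. Denote their image sets by $H_1$ and $H_2$, and put $H=h(\mathcal B)\cap\mathbb R^m$.

For $K\subseteq\mathbb R^m$, let $\operatorname{Max}K$ be the set of maximal elements of $K$ with respect to $\geqq$. As $h_i<+\infty$, the set $\operatorname{Max}H$ consists exactly of the real values of $h$ at efficient solutions of $(D^A)$. The next result is [5, Theorems 15 and 16].

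**Theorem 7** *If $A$ is the identity and $(CQ^A)$ holds, then*
$$\operatorname{Max}H_1=\operatorname{Max}H=\operatorname{Max}H_2.$$

**Proof.** With $\lambda$ ranging over $\operatorname{int}(\mathbb R^m_+)$, put
$$M_0=\bigcup_\lambda\{d\in\mathbb R^m:\lambda^Td=v(\lambda)\},\qquad M=\bigcup_\lambda\{d\in\mathbb R^m:\lambda^Td\le v(\lambda)\}.$$
Proposition 5 and (4) give $M_0\subseteq H\subseteq M$, and $\psi_\lambda\le v(\lambda)$ gives $H_1\subseteq H_2\subseteq M$.

To see that $M_0\subseteq H_1$, let $\lambda^Td=v(\lambda)$ and take $(p,q)$ from Theorem 3. Put $y=\sum_i\lambda_ip_i=-\sum_i\lambda_iq_i$. The supremum of a sum is at most the sum of the suprema, so
$$(\lambda^Tf)^*(y)\le\sum_i\lambda_if_i^*(p_i),\qquad(\lambda^Tg)^*(-y)\le\sum_i\lambda_ig_i^*(q_i).$$
Hence $v(\lambda)=\theta_\lambda(p,q)\le\psi_\lambda(y)\le v(\lambda)$, and $d\in H_1$.

It now suffices to show that $\operatorname{Max}K=\operatorname{Max}M$ whenever $M_0\subseteq K\subseteq M$. Since $v(\lambda)<+\infty$, every $e\in M$ lies below some $\tilde e\in M_0\subseteq K$, obtained by increasing its first coordinate.

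If $e\in\operatorname{Max}M$, then $e=\tilde e\in K$, and so $e\in\operatorname{Max}K$. Conversely, let $d\in\operatorname{Max}K$ and let $e\in M$ satisfy $e\geqq d$. Then $\tilde e\geqq e\geqq d$ forces $\tilde e=e=d$, so $d\in\operatorname{Max}M$. ■
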